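# Multi-Agent Contract Design beyond Favorable Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hidden-action problems with multiple agents in the model of Cacciamani, Bernasconi, Castiglioni and Gatti (2024): finite action sets, arbitrary explicitly given outcome distributions, limited liability, and uncapped payments. Their optimal contracts assume that the agents play the equilibrium the principal prefers. We ask what the principal can obtain when the agents play the worst one.

Assuming that no agent has two actions of equal cost, we determine this optimum over all randomized contracts with finitely many private signals. It is a virtual social welfare over a set of actions defined by a least fixed point. A dominance-solvable contract within an additive $\varepsilon$ of it can be computed in polynomial time. Under the same assumption, and for almost every choice of outcome distributions, the worst-equilibrium optimum equals the best-equilibrium one, even with two outcomes and arbitrarily many actions.

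In contrast, the value of deterministic contracts under the worst mixed equilibrium is NP-hard to approximate within any constant, already with two agents, two outcomes and distinct costs. If costs may be tied, the randomized problem is NP-hard too.

Finally, we treat Bayesian settings with finitely many correlated types, each with distinct costs. The worst-equilibrium optimum over all finite mechanisms in which communication precedes the actions is the value of a linear program that can be built in polynomial time. For full-support priors and almost all outcome distributions, it again equals the best-equilibrium optimum.

## 1 Introduction

A principal who hires a team often observes only a joint outcome, and must motivate each agent through payments that depend on it (Holmström, 1982). Such a contract defines a game among the agents, and the game may have many equilibria. With a single agent, assuming a favorable best response is harmless, since a small change in the payments breaks ties. With several agents it is a real assumption: the same contract can make both "everybody works" and "nobody works" strict equilibria.

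Cacciamani et al. (2024) study teams with arbitrary finite action sets and outcome distributions. They introduce *randomized contracts*, which send correlated private recommendations and let each payment depend on all the recommendations. They show that these can be arbitrarily better than deterministic contracts, and can be optimized in polynomial time up to an additive error. Their guarantees concern the equilibrium in which everybody obeys.

Under the worst equilibrium, their linear programs no longer describe the problem. The revelation principle does not apply, so there is no a priori bound on the number of useful signals. Moreover, evaluating even one contract calls for a minimization over Nash equilibria. We address three questions:

1. *What can a randomized contract guarantee in all of its equilibria, and can the best guarantee be computed?*
2. *When does the principal lose by not selecting the equilibrium?*
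3. *What changes when agents have private types, and may coordinate on lying as well as on shirking?*

### 1.1 Our Contributions

Our positive results assume that each agent's actions have distinct costs.

We first determine the worst-equilibrium optimum. Start from the zero-cost actions. Repeatedly add every action that some payment makes strictly optimal while the other agents are confined to actions already added. We show that every contract has an equilibrium inside the resulting set. Conversely, the best utility attainable inside this set can be approached by a contract solvable by iterated strict dominance. This contract is computed in polynomial time, and it uses one signal per agent besides the action recommendations (Theorem 3.1).

Next, we show that the process almost never stops early. Each action added for one agent gives the principal a new way to monitor the others. A dimension count then shows that, for outcome distributions in general position, the worst-equilibrium and best-equilibrium optima coincide (Theorem 3.2). No submodularity or monotonicity is needed, and two outcomes suffice.

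Both randomization and distinct costs matter. Deterministic contracts are easy to optimize under the best pure equilibrium, but their value under the worst mixed equilibrium is inapproximable unless P = NP (Proposition 4.1). With tied costs, so is the value of randomized contracts (Proposition 4.2).

Finally, we solve the Bayesian problem with finitely many types. Here the principal may be unable to force an action, and may also be unable to tell two types apart. Progress on either obstacle can remove the other, so we compute a joint fixed point. A linear program over it gives the exact optimum (Theorem 6.1). With a full-support prior, equilibrium selection is again generically free (Theorem 6.2).

Like the contracts of Cacciamani et al. (2024), ours make large payments with small probability. They rely on risk neutrality, on commitment, and on signals remaining private.

### 1.2 Related Works

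**Works on Algorithmic Multi-Agent Contracts.** Dütting et al. (2023) and Cacciamani et al. (2024) let the principal select the equilibrium. For submodular rewards, Dütting et al. (2025a, 2025b) obtain constant approximations in every equilibrium of a deterministic contract, and they show that this fails for XOS rewards. Their instances are given by oracles. Ours are explicit, and we obtain the exact optimum for arbitrary rewards. Coniglio et al. (2020) prove hardness for pessimistic leaders in general games. The reduction for Proposition 4.1 uses a support-spreading gadget in the style of Gilboa and Zemel (1989) and Conitzer and Sandholm (2008).

**Works on Unique Implementation in Teams.** Ma (1988) removes unwanted equilibria through message games. Segal (2003) and Winter (2004) rank the agents, so that each is motivated given that the earlier ones cooperate. Halac et al. (2021), the closest work in this line, make the ranking private in a model with binary effort and complementarities. In their main model each agent knows their own bonus. To our knowledge, they also observe that the cost of uniqueness vanishes there if bonuses may depend on the others' private offers, and we do not claim that special case. Park and Song (2025) remove this cost through peer monitoring. With general actions, uniqueness is not always free, and we determine its exact cost.

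Monitoring one agent through rare behavior of the others goes back to Legros and Matthews (1993). Its use with secret recommendations is due to Rahman and Obara (2010) and Rahman (2012). These works sustain one chosen equilibrium. Our upper bounds use the idea of a set of actions closed under best responses (Basu and Weibull, 1991; Voorneveld, 2004).

**Works on Implementation with Private Types.** We borrow the iterated refinement of type partitions from Abreu and Matsushima (1992). Using separate reports for an agent's own allocation and for those of the others is in the spirit of Arya et al. (1995). Whitmeyer (2026) dispenses with favorable equilibrium selection for independent private values and unrestricted transfers. In these results the designer chooses the allocation. Here the allocation consists of hidden actions, which must themselves be forced under limited liability.

## 2 Preliminaries

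An instance has a set $N$ of $n\ge2$ agents and a finite set $\Omega$ of at least two outcomes, with rewards $r_\omega\in[0,1]$. Agent $i$ has a finite set $A_i$ of at least two actions, costs $c_i:A_i\to[0,1]$, and an action $a_i^\circ$ of cost zero. A profile $a\in\mathcal A=\prod_iA_i$ induces a distribution $F_a\in\Delta(\Omega)$, with expected reward $R(a)=\sum_\omega F_a(\omega)r_\omega$. In computational statements, all these numbers are rational and listed in the input.

**Assumption 2.1 (Distinct costs).** Each $c_i$ is injective.

This assumption holds throughout, except in Proposition 4.2.

### 2.1 Contract Design

A *randomized contract* consists of finite signal sets $T_i$, a distribution $\mu$ on $T=\prod_iT_i$, and payments $\pi^i_t(\omega)\ge0$. Signals of probability zero are discarded. The interaction is as follows.

1. The principal commits to the contract and draws $t\sim\mu$.
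2. Each agent $i$ observes only $t_i$ and chooses $a_i$, at cost $c_i(a_i)$.
3. An outcome $\omega\sim F_a$ is drawn. The principal collects $r_\omega$ and pays $\pi_t^i(\omega)$ to each agent $i$.

A contract is *deterministic* if every $T_i$ is a singleton. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed. Let

$$\mathrm{Pes}_R=\sup_{(T,\mu,\pi)}\ \min_{\text{equilibria}}\ \mathbb E\Big[r_\omega-\sum_i\pi^i_t(\omega)\Big].$$

Define $\mathrm{Pes}_D$ in the same way over deterministic contracts, and define $\mathrm{Opt}_R$ by replacing the minimum with a maximum.

Cacciamani et al. (2024) take $T_i=A_i$ and require obedience to be an equilibrium. This gives the same $\mathrm{Opt}_R$, since any equilibrium can be reproduced by recommending the realized actions and paying conditional expected payments (Myerson, 1982).

### 2.2 Tests

Consider one agent with a finite action set $A$ and distinct costs. Each action has a vector $v(a)\in\mathbb R_+^d$, and all these vectors have the same coordinate sum.

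A *test* is a vector $y\in\mathbb R_+^d$. It *induces* the maximizers of $\langle y,v(a)\rangle-c(a)$, and it *strictly induces* a unique maximizer. Let $u(y)$ be the maximum, and let $S$ be the set of strictly inducible actions. The agent's *signature* is $\{(v(a),c(a)):a\in S\}$. Linear programming decides whether $a\in S$ and finds a witnessing test of polynomial bit size.

**Lemma 2.1.**

- (a) *If $y$ induces $a$, then $(v(a),c(a))$ is a convex combination of pairs $(v(b),c(b))$ with $b\in S$ induced by $y$.*
- (b) *The sets $v(A)$ and $v(S)$ have the same convex hull.*
- (c) *Two such agents with vectors in $\mathbb R_+^d$ have the same function $u$ if and only if they have the same signature.*

*In particular, for every test $y$ and every $w\ge0$, some action in $S$ maximizes $\langle y,v(a)\rangle-w\,c(a)$ over $A$.*

A *box* is a product $X=\prod_iX_i$ of nonempty sets $X_i\subseteq A_i$. A *test on $X$* for agent $i$ refers to the vectors

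$$v_i^X(a_i)=\big(F_{(a_i,b)}(\omega)\big)_{b\in X_{-i},\,\omega\in\Omega}.$$

Intuitively, the principal secretly chooses the others' actions in $X_{-i}$ and conditions the payment on this choice. Let $S_i(X)$ be the set of actions strictly inducible on $X$. It contains $a_i^\circ$, by the zero test. It grows with $X$, since tests can be extended by zeros.

## 3 Randomized Contracts under the Worst Equilibrium

We first compute $\mathrm{Pes}_R$, and then compare it with $\mathrm{Opt}_R$.

### 3.1 Finding Approximately Optimal Contracts

Define
$$L^0=\{a^\circ\},\qquad L^{k+1}=\prod_iS_i(L^k).$$
The sequence increases, so it reaches a fixed point $L=L^K$ with $K\le\sum_i|A_i|$. For $a_i\in L_i$, define the virtual cost
$$\psi_i(a_i)=\min\{\langle y,v_i^L(a_i)\rangle:\ y\text{ is a test on }L\text{ that induces }a_i\}.$$
The corresponding virtual social welfare is
$$V=\max_{a\in L}\Big\{R(a)-\sum_i\psi_i(a_i)\Big\}.$$

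However many signals the principal uses, the agents can remain inside $L$.

**Lemma 3.1.** *Every randomized contract has an equilibrium that uses only actions in $L$. Every such equilibrium gives the principal at most $V$.*

We now match this bound. Let $a^*$ attain $V$, fix $\eta\in(0,1)$, and set $T_i=L_i\cup\{\star\}$. Attach a test to each signal:

- For $a_i^\circ$, let $y_{i,a_i^\circ}=0$.
- For $b\in L_i^k\setminus L_i^{k-1}$, let $y_{i,b}$ be a test on $L^{k-1}$ that strictly induces $b$, extended by zeros.
- For $\star$, let $y_{i,\star}=(1-\eta)\hat y_i+\eta\, y_{i,a_i^*}$, where $\hat y_i$ attains $\psi_i(a_i^*)$.

The distribution $\mu$ selects $(\star,\dots,\star)$ with probability $1-\eta$, and a uniform element of $T$ otherwise. The payments are

$$\pi_t^i(\omega)=\begin{cases}y_{i,t_i}(t_{-i},\omega)/\mu(t_{-i}\mid t_i)&\text{if }t_{-i}\in L_{-i},\\0&\text{otherwise.}\end{cases}\tag{1}$$

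An agent is never paid when another agent holds $\star$. Doubts about the others' behavior at $\star$ are therefore irrelevant. The signals in $L_i$ may be expensive to enforce, but they are rarely sent.

**Lemma 3.2.** *In contract (1), $K+2$ rounds of eliminating strictly dominated actions, signal by signal, leave one strategy profile. In it, agent $i$ plays $b$ at each signal $b\in L_i$ and $a_i^*$ at $\star$. The principal obtains at least $V-\eta(1+2nB)$, where $B=\max_{i,\,b\in L_i}\langle y_{i,b},v_i^L(b)\rangle$.*

**Theorem 3.1.** *Under Assumption 2.1, $\mathrm{Pes}_R=V$. For every $\varepsilon\in(0,1)$, a dominance-solvable contract with utility at least $\mathrm{Pes}_R-\varepsilon$ and at most $|A_i|+1$ signals for agent $i$ can be computed in time polynomial in the instance size and $\log(1/\varepsilon)$.*

*Proof.* Combine the two lemmas with $\eta=\varepsilon/(1+2nB)$. The construction solves polynomially many linear programs, and $|T|\le|\mathcal A|^2$. ∎

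### 3.2 Worst Versus Best Equilibrium

The two optima can differ. Suppose that two agents have effort cost $1/4$, and a reward of $1$ arrives exactly when both work. Then $\mathrm{Opt}_R\ge1/2$, while $L=\{a^\circ\}$ and $\mathrm{Pes}_R=0$. We show that such instances are exceptional.

Fix an outcome $\omega_1$. We say that $F$ is in *general position* if the following holds for every agent $i$ and every $d\ge1$. For any $d+1$ actions of $i$, the vectors $v_i^{\mathcal A}(a_i)$, restricted to any $d$ coordinates $(b,\omega)$ with $\omega\ne\omega_1$, are affinely independent.

Each such condition says that a nonzero polynomial in the free entries of $F$ does not vanish. General position therefore holds on an open set of full measure.

**Lemma 3.3.** *If $F$ is in general position, then for every box $X$,*
$$|S_i(X)|\ge\min\{|A_i|,\ 1+(|\Omega|-1)|X_{-i}|\}.$$

At the fixed point, an agent who still misses an action must thus have more actions in $L$ than every other agent. This can be true of at most one agent.

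**Theorem 3.2.** *Under Assumption 2.1, if $L_i=A_i$ for all but at most one agent, then $\mathrm{Pes}_R=\mathrm{Opt}_R$. In particular, this holds whenever $F$ is in general position.*

Lemma 3.3 also bounds the depth of reasoning required. If $F$ is in general position and every agent has $\ell$ actions, iterating it gives $K\le\ell-1$. It gives $K=O(\log\ell)$ when $|\Omega|\ge3$, and $K=O(\log\log\ell)$ when $n\ge3$.

Cacciamani et al. (2024, Section 4) prove that, for every $\delta>0$, some deterministic contract has an equilibrium worth at least the right-hand side below. Generically, their bound therefore survives adversarial equilibrium selection.

**Corollary 3.1.** *Under Assumption 2.1, if $F$ is in general position, then for every $\delta>0$,*
$$\mathrm{Pes}_R\ge\frac{\delta}{1+\delta}\max_{a\in\mathcal A}\Big\{R(a)-n(1+\delta)\sum_ic_i(a_i)\Big\}.$$

**Remark 3.1.** General position does not help deterministic contracts in this way. Take two agents with effort cost $\eta\le1/4$. A unit reward arrives with probability $\eta$, $\eta+\eta^2$ or $1$ when zero, one or two agents work. Bonuses of $3\eta/2$ sustain joint work, so $\mathrm{Pes}_R=\mathrm{Opt}_R\ge1-3\eta$. A deterministic contract removes the idle equilibrium only with a bonus above $1/\eta$, which costs more than $1$ in expectation. Hence $\mathrm{Pes}_D\le\eta$.

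## 4 The Hardness of Deterministic Contracts and Tied Costs

We now show that tractability is lost without either randomization or distinct costs. Both reductions are from 3-coloring. In the first, a proper coloring supports a bad mixed equilibrium under every contract that is strong enough to make both agents participate.

**Proposition 4.1.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{Pes}_D\le\varepsilon$ from $\mathrm{Pes}_D\ge1/2$. This holds with two agents, two outcomes and distinct costs.*

In the second, agents choose among equally costly actions in a way that leaves a colleague with nothing to contribute.

**Proposition 4.2.** *Without Assumption 2.1, it is NP-hard to decide whether $\mathrm{Pes}_R=0$. This holds with three agents, each having a unique zero-cost action.*

## 5 The Bayesian Principal-Multi-Agent Problem

Each agent now has a private type $\lambda_i$ in a finite set $\Lambda_i$. The profile $\lambda$ is drawn from a common prior $G$, possibly correlated, under which every type has positive probability. The costs are $c_i^{\lambda_i}$, the outcome distributions are $F_a^\lambda$, and the expected rewards are $R^\lambda(a)$. All data are listed explicitly.

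Every type has a zero-cost action, and Assumption 2.1 applies to each type. We write $a_i(\lambda_i,\gamma)$ for the action that costs $\gamma$ to type $\lambda_i$, when it exists.

In a *mechanism*, each agent first sends a message $m_i$ from a finite set. The principal then draws private signals $t\sim\mu^m$ from finite sets, the agents act, and agent $i$ is paid $\pi_t^{m,i}(\omega)\ge0$. This covers any finite exchange with the principal before the actions: let the message be the agent's contingent plan, and let the signal be the transcript.

Let $\text{B-Pes}$ and $\text{B-Best}$ be the suprema, over mechanisms, of the principal's utility in the worst and in the best equilibrium. The optimum $\text{B-Opt}_R$ of Cacciamani et al. (2024) ranges over direct mechanisms in which truthful, obedient play is optimal against truthful, obedient opponents of every type profile. Such play is an equilibrium, so $\text{B-Opt}_R\le\text{B-Best}$.

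## 6 Finding Approximately Optimal Mechanisms in the Bayesian Setting

### 6.1 A Joint Fixed Point for Types and Actions

Boxes are now replaced by *role systems*. A role system $X$ partitions each $\Lambda_i$ into *classes*. It gives each class $P$ a set $C(P)\ni0$ of costs, each available to all types in $P$. A *role* is a pair $\rho=(P,\gamma)$ with $\gamma\in C(P)$.

A test on $X$ for agent $i$ is indexed by an outcome and by the roles $\rho_j=(P_j,\gamma_j)$ of the other agents. Type $\lambda_i$ evaluates it through the vectors

$$v_i^X(\lambda_i,a_i)(\rho_{-i},\omega)=\sum_{\lambda_{-i}\in P_{-i}}G(\lambda_{-i}\mid\lambda_i)\,F^\lambda_{(a_i,\,a_{-i}(\lambda_{-i},\gamma_{-i}))}(\omega).\tag{2}$$

Summing (2) over $\omega$ gives $G(P_{-i}\mid\lambda_i)$, whatever the action. So Lemma 2.1 applies, and each type has a signature on $X$.

Let $\Phi(X)$ be the role system that groups types with equal signatures and gives each class the costs appearing in its signature. Let $X^0$ have the single role $(\Lambda_i,0)$ for each agent, and let $X^{k+1}=\Phi(X^k)$.

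**Lemma 6.1.** *Along this sequence, partitions are refined and each type's set of costs grows. The sequence is computable in polynomial time, and $X^{K+1}=X^K$ for some $K\le\sum_i|\Lambda_i||A_i|$.*

Unless stated otherwise, classes and roles now refer to $X^K$. All types in a class $P_i$ share the vector $v_i(P_i,\gamma)$ of their action of cost $\gamma\in C(P_i)$. By (2), they also share their beliefs $G(P_{-i}\mid P_i)$ about the others' classes.

### 6.2 The Linear Program

The variables are a distribution $\mu^P$ on $\prod_iC(P_i)$ for each class profile $P$, and a test $x_{i,\rho}$ on $X^K$ for each role $\rho$ of each agent $i$. Write $\mu_i^P$ for the $i$-th marginal, and define

$$U_i(P_i\to Z,\gamma\to\gamma')=\langle x_{i,(Z,\gamma)},v_i(P_i,\gamma')\rangle-\gamma'\sum_{P_{-i}}G(P_{-i}\mid P_i)\,\mu_i^{(Z,P_{-i})}(\gamma).$$

This is the unnormalized utility of class $P_i$ when it reports $Z$, is recommended cost $\gamma$, and plays cost $\gamma'$. With $P$ denoting the class profile of $\lambda$, the program is

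$$\max_{\mu,x}\ \mathbb E_{\lambda\sim G}\Big[\sum_\gamma\mu^P(\gamma)R^\lambda(a(\lambda,\gamma))-\sum_i\sum_{\gamma_i\in C(P_i)}\langle x_{i,(P_i,\gamma_i)},v_i(P_i,\gamma_i)\rangle\Big]$$

subject to the following constraint, for every agent $i$ and all classes $P_i,Z$ of that agent:

$$\sum_{\gamma\in C(P_i)}U_i(P_i\to P_i,\gamma\to\gamma)\ \ge\sum_{\gamma\in C(Z)}\ \max_{\gamma'\in C(P_i)}U_i(P_i\to Z,\gamma\to\gamma').\tag{3}$$

Auxiliary variables remove the maxima, leaving a linear program of polynomial size. Zero costs and zero tests are feasible, and the objective is at most $1$. Denote the optimal value by $\mathrm{LP}$.

**Lemma 6.2.** *Every mechanism has an equilibrium that gives the principal at most $\mathrm{LP}$.*

For the converse, each agent reports a class at every level of the sequence $X^k$. Reports at level $k$ are made truthful by tests on $X^{k-1}$. The final class is reported twice. One copy determines the agent's own recommendation, and the other determines the recommendations of everybody else. An agent is never paid in events where the others receive those recommendations, so nothing is gained by manipulating them.

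**Theorem 6.1.** *Suppose that every type has distinct costs. Then $\text{B-Pes}=\mathrm{LP}$. For every $\varepsilon\in(0,1)$, one can compute a description of a mechanism that gives at least $\mathrm{LP}-\varepsilon$ in every equilibrium. The running time, the message length and the time to evaluate payments are polynomial in the instance size and $\log(1/\varepsilon)$.*

The dimension count also extends.

**Theorem 6.2.** *Suppose that every type has distinct costs and that $G$ has full support. Then $\text{B-Pes}=\text{B-Best}\ge\text{B-Opt}_R$ in both of the following cases:*

- (a) *for almost every family $(F^\lambda)_\lambda$;*
- (b) *when types are single-dimensional, meaning $F^\lambda=F$ and $c_i^{\lambda_i}=\lambda_ic_i$ with $\lambda_i>0$, and $F$ is in general position.*

## A Proofs Omitted from Sections 2 and 3

**Proof of Lemma 2.1.** Adding a constant to all coordinates of a vector $z$ does not change the differences $\langle z,v(a)-v(b)\rangle$. So every vertex of the convex hull of some of the $v(a)$ is exposed by a vector $z\ge0$.

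(a) Let $M$ be the set of actions induced by $y$. On $M$ we have $c(b)=\langle y,v(b)\rangle-u(y)$. Since costs are distinct, $v$ is injective on $M$. If $z\ge0$ exposes a vertex $v(b)$ of $\operatorname{conv}v(M)$, with $b\in M$, then $y+\theta z$ strictly induces $b$ for small $\theta>0$. Write $v(a)$ as a convex combination of these vertices. The same combination gives $c(a)$, because $c$ is affine in $v$ on $M$.

(b) If $z\ge0$ exposes a vertex of $\operatorname{conv}v(A)$, a large multiple of $z$ induces only actions located at that vertex. By (a), one of them is in $S$.

(c) By (a), the signature determines $u$. Conversely, the affine functions of the actions are pairwise distinct, so tests with a unique maximizer are dense. Hence $(v,c)$ is in the signature exactly when $u=\langle\cdot,v\rangle-c$ on some nonempty open set.

The last claim follows from (a) applied to $y/w$ when $w>0$, and from (b) when $w=0$. ∎

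**Proof of Lemma 3.1.** Suppose that the agents other than $i$ use strategies $\sigma_{-i}$ supported in $L$. At signal $t_i$, action $a_i$ gives utility $\langle y,v_i^L(a_i)\rangle-c_i(a_i)$, where

$$y(b,\omega)=\sum_{t_{-i}}\mu(t_{-i}\mid t_i)\,\sigma_{-i}(b\mid t_{-i})\,\pi_t^i(\omega).\tag{4}$$

This is a test on $L$. By Lemma 2.1, some best response lies in $S_i(L)=L_i$. The finite game restricted to $L$ has an equilibrium, which is therefore an equilibrium of the full game.

In any equilibrium supported in $L$, every action $a_i$ played at $t_i$ is induced by (4). Conditional on $t_i$ and $a_i$, the expected payment is thus at least $\psi_i(a_i)$. The principal obtains at most $\mathbb E[R(a)-\sum_i\psi_i(a_i)]\le V$. ∎

**Proof of Lemma 3.2.** Suppose that the other agents obey all signals occurring in the support of $y_{i,t_i}$. By (1), the expected payment for $a_i$ at $t_i$ is then $\langle y_{i,t_i},v_i^L(a_i)\rangle$, whatever they do at other signals.

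Signal $a_i^\circ$ carries no payment, so only $a_i^\circ$ survives there in the first round. If all signals in $L^{k-1}$ are obeyed, obedience is strictly optimal at all signals in $L^k$. After $K+1$ rounds, all signals in $L$ are obeyed.

At $\star$, the utility is a convex combination of the utilities under $\hat y_i$ and $y_{i,a_i^*}$. Action $a_i^*$ maximizes the first and uniquely maximizes the second. One more round leaves only $a_i^*$.

The expected reward is at least $R(a^*)-\eta$. At $\star$, agent $i$ expects a payment of at most $\psi_i(a_i^*)+\eta B$. The agent's other signals have total probability at most $\eta$, and each carries an expected payment of at most $B$. ∎

**Proof of Lemma 3.3.** Let $d=\min\{|A_i|-1,(|\Omega|-1)|X_{-i}|\}$. By general position, any $d+1$ of the vectors $v_i^X(a_i)$ are affinely independent. The convex hull of all these vectors therefore has at least $d+1$ vertices. By Lemma 2.1(b), each vertex comes from an action in $S_i(X)$. ∎

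**Proof of Theorem 3.2.** Suppose that $L_{-i}=\mathcal A_{-i}$, and take any equilibrium of any contract. Each action played by $i$ is induced by a test (4) on $L$. Replace it with the mixture of actions in $L_i$ given by Lemma 2.1(a).

These actions are also best responses. The mixture produces the same outcome distribution as the replaced action against every $a_{-i}\in\mathcal A_{-i}$. We thus obtain an equilibrium supported in $L$ with the same utility for the principal. Lemma 3.1 gives $\mathrm{Opt}_R\le V=\mathrm{Pes}_R$. The reverse inequality holds by definition.

Now let $F$ be in general position. If $L_i\ne A_i$, Lemma 3.3 gives $|L_i|>|L_j|$ for every $j\ne i$. This holds for at most one $i$. ∎

## B Proofs Omitted from Section 4

Fix a graph with $k\ge2$ vertices. A *colored action* is a pair $(u,\chi)$ of a vertex and one of three colors. Two colored actions are *incompatible* if they give one vertex different colors, or give adjacent vertices the same color. If two colorings $\chi_1,\chi_2$ make every pair $(u,\chi_1(u)),(u',\chi_2(u'))$ compatible, then they are equal and proper.

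**Proof of Proposition 4.1.** Let $\beta=1/(40k)$ and $\kappa=\beta/(6k^2)$. Choose an integer $H\ge2k$ such that $\eta=1/(H+2)\le\varepsilon/4$.

Each agent has a quitting action $q$, a dummy action $d$, all colored actions, and *challenges* $e_0$ and $e_u$ for each vertex $u$. Define a symmetric matrix $W$ by

$$W((u,\chi),(u',\chi'))=\mathbf 1\{\text{compatible}\}+\beta\,\mathbf 1\{u=u'\},$$
$$W(e_0,(u,\chi))=1,\qquad W(e_u,(u,\chi))=k-\tfrac12,\qquad W(e_0,d)=\tfrac12.$$

Set $W=H$ on every pair of challenges, equal or not, and $W=0$ elsewhere. Success has reward $1$, failure has reward $0$, and the success probability is
$$\eta\big(\mathbf 1\{a_1\ne q\}+\mathbf 1\{a_2\ne q\}+W(a_1,a_2)\big).$$
Action $q$ costs $0$ and action $d$ costs $\eta/8$. The other actions have distinct costs in $(\eta/8,(1+\kappa)\eta/8]$.

*If the graph is not 3-colorable, then $\mathrm{Pes}_D\ge1/2$.* Pay each agent $1/4$ on success. Then $d$ strictly dominates $q$, and once $q$ is removed, $e_0$ strictly dominates $d$. In any equilibrium, each action played maximizes the expected entry of $W$ among the remaining actions, up to an additive $\kappa\le\beta$.

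Suppose that agent 1 plays a colored action $a$ with positive probability. Let $w$ be the probability that agent 2 challenges. Comparing $a$ with $e_0$ gives
$$(1-w)+wH\le(1-w)(1+\beta)+wk+\beta.$$
Thus $wk\le w(H-k)\le2\beta$.

Let $p$ be the probability that agent 2 plays a colored action incompatible with $a$. The expected entry of $a$ is at most $1+3\beta-p$, and that of $e_0$ is at least $1$. Hence $p\le4\beta$.

Comparing $a$ with $e_u$ shows that agent 2 colors vertex $u$ with probability at most $(1+4\beta)/(k-\frac12)$. Every vertex is therefore colored with probability at least
$$1-w-\frac{(k-1)(1+4\beta)}{k-1/2}\ \ge\ \frac1{2k}-5\beta=15\beta.$$
So each $u$ has a color $\chi_2(u)$ played with probability at least $5\beta$. Since $p\le4\beta$, the action $(u,\chi_2(u))$ is compatible with every colored action played by agent 1.

Agent 2 plays colored actions, so by symmetry agent 1 plays some color $\chi_1(u)$ at every vertex. This yields a proper coloring, a contradiction. Hence both agents only challenge, success is certain, and the principal obtains $1/2$.

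*If the graph has a proper coloring $\chi$, then $\mathrm{Pes}_D\le\varepsilon$.* Fix a deterministic contract. Let $\alpha_i$ be agent $i$'s payment on success minus that on failure.

First suppose that some $\alpha_i\le1/12$, say $i=1$. One of $q,d$ is a best response of agent 2 to $q$. Against either, leaving $q$ raises the success probability by an amount in $[\eta,3\eta/2]$. This is worth at most $\eta/8$ to agent 1, so $q$ is a best response. This equilibrium has reward at most $\eta$.

Now suppose that $\alpha_1,\alpha_2>1/12$. Divide agent $i$'s utility by $\alpha_i\eta$. The rescaled costs $\tilde c_i$ of the actions other than $q$ are below $2$, and they differ by at most $3\kappa/2$. Let $\bar c_i$ be the average of $\tilde c_i(u,\chi(u))$ over the vertices. Let the opponent of $i$ play $(u,\chi(u))$ with probability
$$z_u=\frac1k+\frac{\tilde c_i(u,\chi(u))-\bar c_i}{\beta}.$$
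These numbers sum to one, and $|z_u-1/k|\le1/(4k^2)$.

For agent $i$, every action $(u,\chi(u))$ has expected entry of $W$, net of rescaled cost, equal to $1+\beta/k-\bar c_i$. Every other action has expected entry at most $1$. Indeed, a wrong color at $u$ has at most $1-z_u+\beta z_u$, challenge $e_u$ has $(k-\frac12)z_u<1$, challenge $e_0$ has $1$, and $d$ has $0$.

Switching to one of these saves at most $3\kappa/2<\beta/k$ relative to $\bar c_i$. Quitting loses more than $2$ and saves less than $2$. So these mixtures form an equilibrium, with reward at most $\eta(3+\beta)\le\varepsilon$. ∎

**Proof of Proposition 4.2.** Let $\kappa=1/(12k^2)$. Every agent can quit at no cost. Agents 1 and 2 also have all colored actions, and agent 3 can work. All these actions cost $\kappa$.

The outcome reveals the vertex chosen by each of agents 1 and 2, or that the agent quit. It also contains a bit, which is the reward. The bit is $1$ exactly when agent 3 works and the other two play incompatible colored actions.

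Suppose that $\chi$ is a proper coloring, and fix any contract. Restrict agents 1 and 2 to quitting and the actions $(u,\chi(u))$, restrict agent 3 to quitting, and take an equilibrium. Changing a color affects neither the outcome nor the cost. Work by agent 3 only adds cost. So this is an equilibrium of the full game with reward zero, and $\mathrm{Pes}_R=0$.

Suppose that no proper coloring exists. Send independent uniform vertices to agents 1 and 2, and pay each $2\kappa$ for choosing the vertex received. Pay agent 3 the amount $2k^2\kappa$ when the bit is $1$.

In every equilibrium, agents 1 and 2 choose their vertices. Their strategies are independent mixtures of colorings, so their actions are incompatible with probability at least $1/k^2$. Agent 3 therefore works. The principal obtains at least $(1-2k^2\kappa)/k^2-4\kappa=1/(2k^2)$. ∎

## C Proofs Omitted from Section 6

**Proof of Lemma 6.1.** Write $X\preceq X'$ if every class $P'$ of $X'$ lies in a class $P$ of $X$ with $C(P)\subseteq C'(P')$. A test $y$ on $X$ then lifts to $X'$. At roles $(P'_j,\gamma_j)_{j\ne i}$, use the value of $y$ at the containing pairs $(P_j,\gamma_j)_{j\ne i}$ if they are all roles of $X$, and use zero otherwise. By (2), lifting preserves the payment of every type and action.

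Hence an action strictly inducible on $X$ is strictly inducible on $X'$. Also, types with the same function $u$ on $X'$ have the same function $u$ on $X$. By Lemma 2.1(c), $\Phi(X)\preceq\Phi(X')$.

Since $X^0\preceq X^1$, the sequence increases. Each strict step increases the number of roles, and agent $i$ has at most $|\Lambda_i||A_i|$ roles. This bounds $K$. It also shows that the vectors (2) have polynomial dimension, so signatures can be computed by linear programming. ∎

**Proof of Lemma 6.2.** Call a strategy profile *simple* if all types in each class $P_i$ use the same distribution over pairs consisting of a message and a map $T_i\to C(P_i)$. Each type plays its action of the prescribed cost.

*A simple equilibrium exists.* Fix simple strategies for the agents other than $i$, a message $m_i$, and a signal $t_i$. For roles $\rho_j=(P_j,\gamma_j)$, let
$$y(\rho_{-i},\omega)=\mathbb E\big[\mathbf 1\{i\text{ receives }t_i\text{ and the others choose costs }\gamma_{-i}\}\,\pi_t^{m,i}(\omega)\big],$$
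where $i$ sends $m_i$ and the others use the strategies of classes $P_{-i}$. Let $w$ be the probability of $t_i$ given $m_i$ and $\lambda_i$. It depends on $\lambda_i$ only through its class $P_i$.

Playing $a_i$ at $t_i$ contributes
$$\langle y,v_i^{X^K}(\lambda_i,a_i)\rangle-w\,c_i^{\lambda_i}(a_i)$$
to the utility. For an action of cost $\gamma\in C(P_i)$, this quantity is the same for all types in $P_i$. By Lemma 2.1, one such action maximizes it over $A_i$.

Simple strategies thus define a finite game whose players are the classes, and any Nash equilibrium of that game is an equilibrium of the mechanism.

*Its value is at most $\mathrm{LP}$.* For each class profile $P$, let the agents use the strategies of their classes. Let $\mu^P$ be the distribution of the chosen costs, and put
$$x_{i,\rho_i}(\rho_{-i},\omega)=\mathbb E\big[\mathbf 1\{\text{the chosen costs are }\gamma\}\,\pi_t^{m,i}(\omega)\big],\qquad\rho_j=(P_j,\gamma_j).$$

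By (2), the objective at $(\mu,x)$ is the principal's utility, and the left side of (3) is the utility of class $P_i$. The right side is the utility of an *imitation*: follow the strategy of class $Z$, replacing each prescribed cost $\gamma$ by a cost $\gamma'\in C(P_i)$ that depends only on $\gamma$. No imitation is profitable, so $(\mu,x)$ is feasible. ∎

The second part of this proof applies to every simple profile without a profitable imitation.

**Proof of Theorem 6.1.** By Lemma 6.2, it suffices to construct the mechanism.

*Tests.* For every agent and every $1\le k\le K+1$, choose the following tests on $X^{k-1}$. We suppress the agent's index.

- For each role $\rho=(P,\gamma)$ of $X^k$, choose a test $y_\rho^k$ that strictly induces the action of cost $\gamma$ for one type in $P$. It does so for all types in $P$, by equality of signatures and Lemma 2.1(a).
- For each pair $e=\{P,P'\}$ of distinct classes of $X^k$, choose a test $y_e^k$ with $u_P(y_e^k)\ne u_{P'}(y_e^k)$. Here $u_P$ is the common utility function of the types in $P$. Let $d_e^k$ be the midpoint of the two values.

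Tests of the second kind exist by Lemma 2.1(c). To find one, check by linear programming whether an affine function from one signature can exceed all those from the other.

Let $\Delta>0$ be the minimum of $1$ and all the half-gaps $|u_P(y_e^k)-u_{P'}(y_e^k)|/2$. Let $B\ge1$ bound the expected payment of every chosen test, for every type and action. Then $0\le d_e^k\le B$.

*Messages and modes.* Agent $i$ reports $(Q_i^1,\dots,Q_i^{K+1})$, where $Q_i^k$ is a class of $X^k$. Put $Q_i^0=\Lambda_i$ and $Z_i=Q_i^{K+1}$. Each agent is then privately told a *mode*, which is one of:

- a role mode $(k,\rho)$, with $0\le k\le K$ and $\rho$ one of the agent's roles in $X^k$;
- a pair mode $(k,e)$, with $1\le k\le K+1$ and $e$ a pair of the agent's classes in $X^k$;
- the mode $\star$.

The mode profile $s$ is independent of the reports. Its distribution $\nu$ selects $(\star,\dots,\star)$ with probability $1-\eta$ and is uniform otherwise. If each agent has at most $D$ modes, every mode has probability at least $\eta/D$.

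Let $(\mu,x)$ be optimal for the linear program, let $\theta=\eta\Delta/(2DB)$, and define
$$\bar\mu^P=(1-\theta)\mu^P+\theta\cdot\text{uniform},\qquad \bar x_{i,(Z,\gamma)}=(1-\theta)x_{i,(Z,\gamma)}+\frac{\theta}{|C(Z)|}\,y^{K+1}_{(Z,\gamma)}.$$
Independently of everything else, the principal draws a cost profile $\gamma^P\sim\bar\mu^P$ for each class profile $P$. An agent $i$ in mode $\star$ is also told $\gamma_i$, the $i$-th coordinate of $\gamma^{(Z_i,Q^K_{-i})}$.

*Payments.* To *run* a test $y$ on $X^k$ for agent $i$ means the following. If every other agent $j$ is in a role mode $(k,\rho_j)$ with $\rho_j=(Q_j^k,\gamma_j)$, pay $y(\rho_{-i},\omega)/\nu(s_{-i}\mid s_i)$. Otherwise pay nothing. The payments to agent $i$ are:

- In the role mode of level $0$, nothing.
- In a role mode $(k,\rho)$ with $k\ge1$, run $y_\rho^k$.
- In a pair mode $(k,e)$, run $y_e^k$ if $u_{Q_i^k}(y_e^k)>d_e^k$. Otherwise pay the constant $d_e^k$.
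- In mode $\star$ with recommendation $\gamma_i$, run the test on $X^K$ whose entry at $(\rho_{-i},\omega)$, where $\rho_j=(P_j,\gamma_j)$, is
$$\bar x_{i,(Z_i,\gamma_i)}(\rho_{-i},\omega)\big/\bar\mu_i^{(Z_i,P_{-i})}(\gamma_i).$$

Outcome-dependent payments occur only when all other agents are in role modes. In those modes their signals do not depend on any report. Consequently, for $k\le K$, the report $Q_i^k$ affects agent $i$'s utility only in the pair modes of level $k$. The report $Z_i$ affects it only in the pair modes of level $K+1$ and in mode $\star$.

*Levels $0,\dots,K$.* Fix an equilibrium. We show by induction on $k$ that, with probability one, every type reports its true class $P$ as $Q_i^k$, and plays cost $\gamma$ in each mode $(k,(P,\gamma))$ for that class. For $k=0$ this holds because the mode carries no payment.

Assume the claim at level $k-1$. By (2), running a test $y$ on $X^{k-1}$ gives expected payment $\langle y,v_i^{X^{k-1}}(\lambda_i,a_i)\rangle$.

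In each pair mode of level $k$, a truthful report secures the better of $u_P(y_e^k)$ and $d_e^k$. A false report $Q$ gains in no such mode, and it loses at least $\Delta$ in the mode with $e=\{P,Q\}$. Its expected loss is at least $\eta\Delta/D$, so reports are truthful. The claim about role modes follows from the choice of $y_\rho^k$.

*The last report and mode $\star$.* The same argument shows that a false $Z_i$ loses at least $\eta\Delta/D$ in the pair modes of level $K+1$.

Consider a type in class $P_i$, with vectors $v$ on $X^K$ and costs $c$. Suppose that it reports $Z$ and answers each recommendation $\gamma$ with an action $a(\gamma)$. Put $q(\gamma)=\sum_{P_{-i}}G(P_{-i}\mid P_i)\mu_i^{(Z,P_{-i})}(\gamma)$. The denominator of the payment cancels the probability of the recommendation. So the type's utility, conditional on mode $\star$, is

$$(1-\theta)\sum_{\gamma\in C(Z)}\Big[\langle x_{i,(Z,\gamma)},v(a(\gamma))\rangle-q(\gamma)c(a(\gamma))\Big]+\frac{\theta}{|C(Z)|}\sum_{\gamma\in C(Z)}\Big[\langle y^{K+1}_{(Z,\gamma)},v(a(\gamma))\rangle-c(a(\gamma))\Big].$$

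By Lemma 2.1, each bracket in the first sum is maximized by an action whose cost is in $C(P_i)$. By (3), truthfulness and obedience therefore maximize the first term over all reports and all responses.

The second term is always at most $\theta B$, and it is nonnegative under truthfulness and obedience. A lie thus gains at most $\theta B<\eta\Delta/D$, so $Z=P_i$. Given $Z=P_i$, obedience maximizes the first term and uniquely maximizes the second. Hence every type obeys.

*The principal's utility.* With probability at least $1-\eta$, independently of the types, all agents are in mode $\star$. Both final reports are truthful, so the agents then play the same draw $\gamma^P\sim\bar\mu^P$ for the true class profile $P$.

Expected payments in mode $\star$ are at most $1-\theta$ times those of the program, plus $\theta nB$. The other modes cost at most $\eta nB$. Since $\theta\le\eta$ and $\mathrm{LP}\le1$, the principal obtains at least
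$$(1-\theta)\mathrm{LP}-\eta-(\theta+\eta)nB\ \ge\ \mathrm{LP}-2\eta(1+nB).$$

Take $\eta=\varepsilon/(2+2nB)$. The mechanism is specified by polynomially many tests and distributions, all of polynomial bit size. ∎

**Proof of Theorem 6.2.** *Types are separated.* In case (a), every $F^\lambda$ is in general position outside a null set. On $X^0$, the zero-cost element of the signature of $\lambda_i$ has vector $\sum_{\lambda_{-i}}G(\lambda_{-i}\mid\lambda_i)F^\lambda_{a(\lambda,0)}$. For two types of agent $i$, these vectors involve disjoint sets of variables. They differ outside a null set.

In case (b), the vector of $a_i$ on $X^0$ is $F_{(a_i,a^\circ_{-i})}$ for every type. By general position, this vector identifies $a_i$. By Lemma 2.1(b), the signature has at least two elements, so it includes a costly action. The cost $\lambda_ic_i(a_i)$ of that action identifies $\lambda_i$.

In both cases, all classes of $X^1$, and hence of $X^K$, are singletons.

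*At most one agent misses actions.* Let $L_i(\lambda_i)$ be the set of actions strictly inducible for $\lambda_i$ on $X^K$. Fix a profile $\lambda$. The coordinates of (2) indexed by $\lambda_{-i}$ are a positive multiple of the non-Bayesian vectors for $F^\lambda$ on the box $\prod_jL_j(\lambda_j)$.

As in Lemma 3.3, $L_i(\lambda_i)\ne A_i$ implies $|L_i(\lambda_i)|>|L_j(\lambda_j)|$ for all $j\ne i$. If types of two different agents both missed actions, a profile containing both would give a contradiction. So for some agent $i$, we have $L_j(\lambda_j)=A_j$ for all $j\ne i$ and all $\lambda_j$.

*Every equilibrium is worth at most $\mathrm{LP}$.* Take any equilibrium of any mechanism. The strategies of all agents other than $i$ are already simple. Consider a type of agent $i$ and a message that it sends.

At each signal of positive probability, the action played is induced by the test $y/w$ from the proof of Lemma 6.2. Replace that action with the mixture from Lemma 2.1(a). By full support, this preserves the cost and the outcome distribution against every $(\lambda_{-i},a_{-i})$.

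At each signal of probability zero, use the zero-cost action. By full support, such signals still have probability zero when another agent imitates a different type.

The new profile is simple and gives everybody the same utility as before. Agent $i$ faces unchanged opponents, and the utility of every imitation by another agent is unchanged. No imitation is profitable, so the proof of Lemma 6.2 bounds the principal's utility by $\mathrm{LP}$. Hence $\text{B-Best}\le\mathrm{LP}=\text{B-Pes}$, and the reverse inequality holds by definition. ∎
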